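\documentclass[10pt]{amsart}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KN}{{\bf K}_N}
\newcommand{\Gam}{\mathtt{Gamma}}
\newcommand{\PD}{\mathtt{PD}}
\newcommand{\PYP}{\mathtt{PYP}}
\newcommand{\HPYP}{\mathtt{HPYP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Gaussian fluctuations of clusters via a gamma identity]{Gaussian fluctuations of clusters in hierarchical species sampling models via a gamma identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\KN$ be the number of clusters in a sample of size $N$ from a hierarchical Pitman-Yor process. Favaro, Feng and Paguyo proved that $\KN$ has Gaussian or mixed Gaussian fluctuations in each of the four parameter regimes of the model. We give a short, self-contained proof of their theorem, under a weaker condition on the group sizes. When the global discount parameter is positive, we replace the centering term by a nearby random variable whose conditional law given $\KN$ is exactly gamma. The limit can then be read from the characteristic function of the gamma distribution. When this parameter is zero, the central limit theorem for independent Bernoulli variables suffices.
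\end{abstract}

\maketitle

\tableofcontents


\section{Introduction} \label{Sec:Introduction}

\subsection{Species Sampling Models}

A {\em species sampling random measure} on a Polish space has the form $\sum_{k \geq 1} V_k \delta_{Y_k}$, where the atoms $Y_k$ are iid with a base distribution $\nu$, and the random weights $V_k$ sum to one and are independent of the atoms. The {\em Pitman-Yor process} $\PYP(\alpha,\theta,\nu)$, with $\alpha \in [0,1)$ and $\theta > -\alpha$, is obtained when the weights have the two-parameter Poisson-Dirichlet distribution $\PD(\alpha,\theta)$ \cite{PY97}. If $\nu$ is diffuse, the ties in a sample of size $n$ define the {\em Ewens-Pitman partition} of $[n] = \{1,\ldots,n\}$. We write $K_n$ for its number of clusters.

For $\alpha = 0$, the ratio $K_n/\log n$ tends to $\theta$ almost surely \cite{KH73}, and $K_n$ is asymptotically normal. For $\alpha \in (0,1)$, the ratio $K_n/n^\alpha$ tends almost surely to a positive random variable $S_{\alpha,\theta}$, the {\em $\alpha$-diversity} \cite[Theorem 3.8]{Pit06}. Bercu and Favaro \cite[Theorem 2.3]{BF24} showed that
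\begin{equation} \label{SingleCLT}
\frac{K_n - S_{\alpha,\theta}\, n^\alpha}{\sqrt{n^\alpha}} \xrightarrow{D} \sqrt{S_{\alpha,\theta}}\, N(0,1),
\end{equation}
where the two factors in the limit are independent.

We know of three earlier proofs of \eqref{SingleCLT}. The one in \cite{BF24} verifies the hypotheses of Heyde's central limit theorem for martingale tails \cite{Hey77}, using conditional variances and fourth moments. The one in \cite[Section 4]{FFP25} expands all moments of the left side and handles the cancellations with an identity for Stirling numbers. Wang \cite{Wan26} obtains a stronger, functional result from limit theorems for infinite urn schemes and an analysis of the ranked weights.

\subsection{Hierarchical Species Sampling Models}

In a hierarchical model, $d \geq 1$ groups share a random base distribution. The {\em hierarchical Pitman-Yor process} $\HPYP(\alpha,\theta_0,\beta,\theta,\nu,d)$ \cite{TJBB06,TJ10} is defined by
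\[
\Xi_0 \sim \PYP(\alpha,\theta_0,\nu), \qquad \Xi_1,\ldots,\Xi_d \mid \Xi_0 \stackrel{iid}{\sim} \PYP(\beta,\theta,\Xi_0),
\]
where $\alpha,\beta \in [0,1)$, $\theta_0 > -\alpha$, $\theta > -\beta$, and $\nu$ is diffuse. A sample of size $N = N_1 + \dotsb + N_d$ consists of conditionally independent observations $X_{i,j}$ with law $\Xi_i$, for $i \in [d]$ and $j \in [N_i]$. The group sizes $N_i = N_i(N)$ are deterministic. We write $\KN$ for the number of distinct values in the whole sample.

The distribution of $\KN$ was studied in \cite{CLOP19}, and its laws of large numbers in \cite{BCR20}. Favaro, Feng and Paguyo \cite[Theorem 4.2]{FFP25} determined its fluctuations. Their proof applies \eqref{SingleCLT}, or its analogue with zero discount parameter, at both levels of the hierarchy. It joins the levels by a general theorem on random sample sizes, whose conditions are checked in each of four regimes. We are not aware of another proof. The same paper contains large deviation principles and a law of the iterated logarithm, and moderate deviations were recently obtained in \cite{Yao26}. Those are separate results, which we do not revisit.

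\subsection{Main Results} \label{Sec:MainResults}

We reprove \cite[Theorem 4.2]{FFP25} starting from the one-step transition rule of $K_n$. We establish:
\begin{itemize}[leftmargin=0.5cm]
\item the following identity for $\alpha \in (0,1)$: if $G_n \sim \Gam(n+\theta)$ is independent of the sampled sequence, then
\begin{equation} \label{KeyIdentity}
S_{\alpha,\theta}\, G_n^\alpha \mid K_n \sim \Gam(K_n + \theta/\alpha)
\end{equation}
(Lemma \ref{GammaLemma});
\item the Gaussian fluctuations of $\KN$ in all four regimes, with the rate condition on the group sizes weakened in one regime and removed in another (Theorem \ref{MainTheorem}).
\end{itemize}

The idea is already visible for \eqref{SingleCLT}. The difficulty there is that the centering $S_{\alpha,\theta} n^\alpha$ depends on $K_n$. Replacing $n$ by $G_n$ moves the centering by an amount of order $n^{\alpha - 1/2}$, which is negligible on the scale $n^{\alpha/2}$ because $\alpha < 1$. After this replacement, \eqref{KeyIdentity} says that we are looking at the deviation of a gamma variable from its mean. Since \eqref{KeyIdentity} is exact for every $n$, it also holds at an independent random sample size, and the same argument treats $\KN$. We do not use \eqref{SingleCLT} or any martingale central limit theorem, and at the first level of the hierarchy we need only Chebyshev's inequality.

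The identity \eqref{KeyIdentity} is not new. It follows by beta-gamma algebra from the conditional law of $S_{\alpha,\theta}$ given $K_n$ in \cite[Proposition 2]{FLMP09}, which is also where the moment calculation of \cite{FFP25} starts. The product $S_{\alpha,\theta} G_n^\alpha$ and the gamma kernel appear in the compound representation of $K_n$ of Dolera and Favaro \cite[Section 2.1]{DF20}, who use it to bound the distance between the laws of $K_n/n^\alpha$ and $S_{\alpha,\theta}$. Related gamma randomizations occur in \cite{PY97,JLP09}. We prove \eqref{KeyIdentity} directly with rising factorial martingales, a standard device for reinforced processes (see, e.g., \cite{Mor05}); the martingale of order one is that of \cite{BF24}. Our contribution is to use the identity as a coupling for the fluctuations, which we have not seen done before.

\subsection{Outline}

Section \ref{Sec:Prelims} fixes notation and reduces $\KN$ to a single-level count at a random sample size. Section \ref{Sec:Gamma} proves the gamma identity and estimates that sample size. Section \ref{Sec:Fluctuations} proves the theorem, and Section \ref{Sec:FinalRemarks} contains some complements.


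\section{Preliminaries} \label{Sec:Prelims}

\subsection{Notation and Definitions}

We write $\xrightarrow{D}$ and $\xrightarrow{P}$ for convergence in distribution and in probability. For positive, possibly random, $r_n$, we write $U_n = O_P(r_n)$ if $U_n/r_n$ is tight, and $U_n = o_P(r_n)$ if $U_n/r_n \xrightarrow{P} 0$. The rising factorial is $(x)^{(p)} = x(x+1)\dotsb(x+p-1)$, and $\ii$ is the imaginary unit. For $a > 0$, $\Gam(a)$ is the law with density $x^{a-1}e^{-x}/\Gamma(a)$ on $(0,\infty)$.

\subsection{Random Index Representation}

We use the Chinese restaurant franchise construction \cite{TJBB06,CLOP19}, as in \cite[Section 2.2]{FFP25}. It has two independent parts.
\begin{itemize}[leftmargin=0.5cm]
\item {\em First level.} Independently for each $i \in [d]$, take weights $(V_{i,k})_{k \geq 1} \sim \PD(\beta,\theta)$ and, given the weights, iid labels $T_{i,1},T_{i,2},\ldots$ equal to $k$ with probability $V_{i,k}$. Let $K_{i,n}$ be the number of distinct labels among $T_{i,1},\ldots,T_{i,n}$.
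\item {\em Second level.} Take $\Xi_0 \sim \PYP(\alpha,\theta_0,\nu)$ and, given $\Xi_0$, iid variables $Z_1,Z_2,\ldots$ with law $\Xi_0$. Let $K_n$ be the number of distinct values among $Z_1,\ldots,Z_n$.
\end{itemize}
Call a pair $(i,k)$ {\em occupied} if $T_{i,j} = k$ for some $j \leq N_i$. The number of occupied pairs is
\[
\xi(N) = \sum_{i=1}^d K_{i,N_i}.
\]
List these pairs lexicographically, and put $X_{i,j} = Z_r$ if $(i,T_{i,j})$ is the $r$th pair in the list.

\begin{proposition} \label{RandomIndex}
The array $(X_{i,j})$ is a sample from $\HPYP(\alpha,\theta_0,\beta,\theta,\nu,d)$, and $\KN = K_{\xi(N)}$.
\end{proposition}

\begin{proof}
Let $(Y_{i,k})$ be conditionally iid with law $\Xi_0$, independently of the first level. By definition, the measures $\Xi_i = \sum_k V_{i,k}\delta_{Y_{i,k}}$ form a hierarchical Pitman-Yor process, and $(Y_{i,T_{i,j}})$ is a sample from it. Given $\Xi_0$ and the first level, the $Y_{i,k}$ at the occupied pairs are $\xi(N)$ independent draws from $\Xi_0$, and so are $Z_1,\ldots,Z_{\xi(N)}$. Hence $(X_{i,j})$ and $(Y_{i,T_{i,j}})$ have the same conditional law. Finally, the values taken by $(X_{i,j})$ are exactly $Z_1,\ldots,Z_{\xi(N)}$.
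\end{proof}

\subsection{Auxiliary Results}

The only property of the Ewens-Pitman partition that we need is its sequential construction \cite[Proposition 9]{Pit95}. For parameters $(\alpha,\theta)$, we have $K_1 = 1$, $K_{n+1} - K_n \in \{0,1\}$, and
\begin{equation} \label{Transition}
P(K_{n+1} = K_n + 1 \mid \Fc_n) = \frac{\theta + \alpha K_n}{\theta + n}, \qquad \Fc_n = \sigma(K_1,\ldots,K_n).
\end{equation}
If $\alpha = 0$, this makes $K_n$ a sum of independent Bernoulli variables with means $\theta/(\theta + j - 1)$, $j \in [n]$. Its mean and variance are both $\theta \log n + O(1)$, so Lindeberg's theorem gives
\begin{equation} \label{EwensCLT}
\frac{K_n - \theta \log n}{\sqrt{\log n}} \xrightarrow{D} \sqrt{\theta}\, N(0,1).
\end{equation}

We also record the elementary facts we use about $W \sim \Gam(a)$. Its moments are $\E(W^r) = \Gamma(a+r)/\Gamma(a)$ for $r \geq 0$. The integer moments $(a)^{(p)}$ determine its law, since the moment generating function is finite near zero. For $s \in \R$,
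\begin{equation} \label{GammaCF}
\E\left(e^{\ii s(a - W)}\right) = e^{a\psi(s)}, \qquad \psi(s) = \ii s - \log(1 + \ii s) = -\frac{s^2}{2} + O(|s|^3).
\end{equation}
Lastly, $\E[(W-a)^2/a] = 1$. Therefore, if $W_n$ is conditionally $\Gam(A_n)$ given a positive random variable $A_n$, Chebyshev's inequality yields
\begin{equation} \label{GammaCheb}
W_n = A_n + O_P\big(\sqrt{A_n}\big).
\end{equation}


\section{A Gamma Identity} \label{Sec:Gamma}

\begin{lemma} \label{GammaLemma}
Let $(K_n)$ follow \eqref{Transition} with $\alpha \in (0,1)$ and $\theta > -\alpha$. Then $K_n/n^\alpha$ converges almost surely to a limit $S \in (0,\infty)$. If $G_n \sim \Gam(n+\theta)$ is independent of the sequence $(K_m)_{m \geq 1}$, then the conditional law of $S G_n^\alpha$ given $K_n$ is $\Gam(K_n + \theta/\alpha)$.
\end{lemma}

\begin{proof}
Put $A_n = K_n + \theta/\alpha > 0$, and let $p \geq 1$ be an integer. By \eqref{Transition}, $A_n$ increases by one with conditional probability $\alpha A_n/(n+\theta)$. Such a step multiplies $(A_n)^{(p)}$ by $1 + p/A_n$, so
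\[
\E\left[(A_{n+1})^{(p)} \,\middle|\, \Fc_n\right] = (A_n)^{(p)}\, \frac{n + \theta + \alpha p}{n + \theta}.
\]
It follows that
\[
Q_{p,n} = (A_n)^{(p)}\, \frac{\Gamma(n+\theta)}{\Gamma(n+\theta+\alpha p)} = \frac{(A_n)^{(p)}}{\E(G_n^{\alpha p})}
\]
is a positive martingale in $n$. Note that $\E(G_n^{\alpha p})/n^{\alpha p} \to 1$. The almost sure convergence of $Q_{1,n}$ thus shows that $K_n/n^\alpha$ has a finite limit $S$, and then $Q_{p,n} \to S^p$ almost surely for every $p$.

Since $[(x)^{(p)}]^2 \leq (x)^{(2p)}$ for $x > 0$, we have $Q_{p,n}^2 \leq C_p\, Q_{2p,n}$ for a constant $C_p$. So each of these martingales is bounded in $L^2$, and $\E(S^p \mid \Fc_n) = Q_{p,n}$. By independence,
\[
\E\left[(S G_n^\alpha)^p \,\middle|\, K_n\right] = Q_{p,n}\, \E(G_n^{\alpha p}) = (A_n)^{(p)}.
\]
These are the moments of $\Gam(A_n)$, which identifies the conditional law. That law has no atom at zero, so $S > 0$ almost surely.
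\end{proof}

From now on we assume that $N_i/N \to w_i > 0$ for each $i \in [d]$. For $\beta \in (0,1)$, let $S_i = \lim_n K_{i,n}/n^\beta$ be the diversity of group $i$, and set
\[
a_N = N^\beta, \qquad \eta_N = \sum_{i=1}^d \left(\frac{N_i}{N}\right)^\beta S_i, \qquad \eta = \sum_{i=1}^d w_i^\beta S_i.
\]
The $S_i$ are iid copies of $S_{\beta,\theta}$. For $\beta = 0$, set $a_N = \log N$ and $\eta_N = \eta = \theta d$. In both cases $\eta_N \to \eta \in (0,\infty)$ almost surely.

\begin{lemma} \label{IndexLemma}
As $N \to \infty$, we have $\xi(N) = \eta_N a_N + O_P(\sqrt{a_N})$.
\end{lemma}

\begin{proof}
If $\beta = 0$, then $\xi(N)$ has mean and variance $\theta d \log N + O(1)$, and Chebyshev's inequality applies. If $\beta \in (0,1)$, apply Lemma \ref{GammaLemma} to group $i$ and use \eqref{GammaCheb} twice:
\[
S_i G_n^\beta = K_{i,n} + O_P(n^{\beta/2}), \qquad G_n^\beta = n^\beta\left(1 + O_P(n^{-1/2})\right).
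\]
Since $\beta - 1/2 < \beta/2$, we get $K_{i,n} = S_i n^\beta + O_P(n^{\beta/2})$. Now take $n = N_i$ and sum over $i$.
\end{proof}


\section{Gaussian Fluctuations} \label{Sec:Fluctuations}

For $\alpha \in (0,1)$, let $S = \lim_n K_n/n^\alpha$ be the diversity $S_{\alpha,\theta_0}$ of the second level. It is independent of $\eta$.

\begin{theorem} \label{MainTheorem}
Let $\KN$ be the number of distinct values in a sample from $\HPYP(\alpha,\theta_0,\beta,\theta,\nu,d)$ whose group sizes satisfy $N_i/N \to w_i > 0$ for each $i \in [d]$. If $\alpha$ and $\beta$ are both positive, assume also that
\begin{equation} \label{Rate}
(N_i/N)^\beta - w_i^\beta = o(N^{-\alpha\beta/2}), \qquad i \in [d].
\end{equation}
Then the following hold as $N \to \infty$, with $N(0,1)$ independent of the diversities in each limit.
\begin{enumerate}[itemsep=6pt]
\item If $\alpha = \beta = 0$, then
$\displaystyle \frac{\KN - \theta_0 \log\log N}{\sqrt{\log\log N}} \xrightarrow{D} \sqrt{\theta_0}\, N(0,1)$.
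\item If $\alpha = 0$ and $\beta \in (0,1)$, then
$\displaystyle \frac{\KN - \theta_0 \beta \log N}{\sqrt{\beta \log N}} \xrightarrow{D} \sqrt{\theta_0}\, N(0,1)$.
\item If $\alpha \in (0,1)$ and $\beta = 0$, then
$\displaystyle \frac{\KN - S (\theta d)^\alpha (\log N)^\alpha}{\sqrt{(\log N)^\alpha}} \xrightarrow{D} \sqrt{S (\theta d)^\alpha}\, N(0,1)$.
\item If $\alpha, \beta \in (0,1)$, then
$\displaystyle \frac{\KN - S \eta^\alpha N^{\alpha\beta}}{\sqrt{N^{\alpha\beta}}} \xrightarrow{D} \sqrt{S \eta^\alpha}\, N(0,1)$.
\end{enumerate}
\end{theorem}

In \cite[Theorem 4.2]{FFP25}, the left side of \eqref{Rate} is required to be $o(N^{-\beta/2})$, in both Case (2) and Case (4). Theorem \ref{MainTheorem} therefore contains that result.

\begin{proof}
Write $\xi = \xi(N)$, so that $\KN = K_\xi$ with $\xi$ independent of the second level. By Lemma \ref{IndexLemma}, $\xi/a_N \xrightarrow{P} \eta > 0$, and in particular $\xi \xrightarrow{P} \infty$.

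\smallskip
\textit{Cases (1) and (2).} Let $b_N = \log a_N$. Conditioning on $\xi$ and using \eqref{EwensCLT} shows that $(K_\xi - \theta_0 \log \xi)/\sqrt{\log \xi} \xrightarrow{D} \sqrt{\theta_0}\, N(0,1)$; the event $\{\xi = 1\}$ has vanishing probability and can be ignored. Since $\log \xi = b_N + \log(\xi/a_N) = b_N + O_P(1)$, Slutsky's theorem allows us to replace $\log \xi$ by $b_N$.

\smallskip
\textit{Cases (3) and (4).} Let $b_N = a_N^\alpha$. Take variables $G_n \sim \Gam(n + \theta_0)$, $n \geq 1$, independent of both levels, and set
\[
A_N = \KN + \theta_0/\alpha, \qquad W_N = S\, G_\xi^\alpha.
\]
Lemma \ref{GammaLemma} applies conditionally on each event $\{\xi = n\}$, so $W_N$ is $\Gam(A_N)$ given $A_N$. Moreover,
\[
\frac{A_N}{b_N} = \frac{K_\xi + \theta_0/\alpha}{\xi^\alpha}\left(\frac{\xi}{a_N}\right)^\alpha \xrightarrow{P} S\eta^\alpha.
\]
By \eqref{GammaCF} and bounded convergence, for every $t \in \R$,
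\begin{equation} \label{MainCF}
\E \exp\left(\ii t\, \frac{A_N - W_N}{\sqrt{b_N}}\right) = \E \exp\left(A_N\, \psi\Big(\frac{t}{\sqrt{b_N}}\Big)\right) \longrightarrow \E \exp\left(-\frac{t^2}{2}\, S\eta^\alpha\right).
\end{equation}
The limit is the characteristic function of $\sqrt{S\eta^\alpha}\, N(0,1)$.

It remains to compare $W_N$ with the centering $S\eta^\alpha b_N$. Given $\xi$, the variable $G_\xi$ is $\Gam(\xi + \theta_0)$. Hence \eqref{GammaCheb} and Lemma \ref{IndexLemma} give
\[
G_\xi/a_N = \eta_N + O_P(a_N^{-1/2}) = \eta + o_P(b_N^{-1/2}).
\]
The last step uses $b_N = o(a_N)$ and, in Case (4), condition \eqref{Rate}. Since $|x^\alpha - y^\alpha| \leq y^{\alpha-1}|x - y|$ for $x,y > 0$,
\begin{equation} \label{Centering}
\left|W_N - S\eta^\alpha b_N\right| \leq S\, b_N\, \eta^{\alpha-1} \left|G_\xi/a_N - \eta\right| = o_P\big(\sqrt{b_N}\big).
\end{equation}
Thus $\KN - S\eta^\alpha b_N = A_N - W_N + o_P(\sqrt{b_N})$, and \eqref{MainCF} completes the proof.
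\end{proof}

\begin{remark}
The argument for Cases (3) and (4), run with $\xi = a_N = N$ and $\eta_N = \eta = 1$, proves \eqref{SingleCLT}. Also, using $\eta_N$ in place of $\eta$ in \eqref{Centering} shows that Case (4) holds without \eqref{Rate} if $\KN$ is centered at $S\eta_N^\alpha N^{\alpha\beta}$.
\end{remark}


\section{Discussion and Final Remarks} \label{Sec:FinalRemarks}

\subsection{General Random Sample Sizes}

The proof above does not pass through the general random index theorem \cite[Theorem 4.1]{FFP25}. For completeness we include that statement, with a condensed form of its original argument. The index need only satisfy a tightness bound instead of a central limit theorem. We make explicit the independence that is used in \cite{FFP25} when conditioning on the index.

\begin{proposition}
Let $\gamma_0(x) = x^\alpha L(x) \to \infty$, with $\alpha \in [0,1)$ and $L$ slowly varying. Let $\gamma(n) \to \infty$ and $b_n = \gamma_0(\gamma(n))$. Suppose that random variables $K_n$ and $S$ satisfy
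\[
U_n := \frac{K_n - S\gamma_0(n)}{\sqrt{\gamma_0(n)}} \xrightarrow{D} Y.
\]
Let $\zeta(n) \in \{1,2,\ldots\}$ and $\eta \in (0,\infty)$ be random variables, jointly independent of $((K_n),S)$, such that
\[
\frac{\zeta(n)}{\gamma(n)} = \eta + O_P(\gamma(n)^{-1/2}), \qquad \frac{L(\zeta(n))}{L(\gamma(n))} = 1 + o_P(b_n^{-1/2}).
\]
Then $(K_{\zeta(n)} - S\eta^\alpha b_n)/\sqrt{b_n} \xrightarrow{D} \sqrt{\eta^\alpha}\, Y$, where $Y$ is independent of $\eta$.
\end{proposition}

\begin{proof}
Since $b_n = o(\gamma(n))$, the hypotheses give $R_n := \gamma_0(\zeta(n))/b_n = \eta^\alpha + o_P(b_n^{-1/2})$. Since $\zeta(n) \xrightarrow{P} \infty$, conditioning on $(\zeta(n),\eta)$ gives $(U_{\zeta(n)},\eta) \xrightarrow{D} (Y,\eta)$ with independent coordinates. The claim follows from Slutsky's theorem and
\[
\frac{K_{\zeta(n)} - S\eta^\alpha b_n}{\sqrt{b_n}} = \sqrt{R_n}\, U_{\zeta(n)} + S\sqrt{b_n}\,(R_n - \eta^\alpha). \qedhere
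\]
\end{proof}

\subsection{An Interpretation of the Gamma Identity}

The following picture suggested the proof, although no step depends on it. In the continuous-time construction of the Ewens-Pitman partition (see \cite{FH98} and \cite[Section 3.4]{Pit06}), the sample size and the number of clusters are linear birth processes, with rates $n + \theta$ and $\alpha k + \theta$ in state $(n,k)$. Started from that state, they grow like $Ge^t$ and $We^{\alpha t}$, where $G \sim \Gam(n+\theta)$ and $W \sim \Gam(k + \theta/\alpha)$. The diversity is $W/G^\alpha$, which explains \eqref{KeyIdentity}. The sample size grows at the faster rate, so the fluctuations of $G$ are negligible and the Gaussian limit comes from $W$ alone.


\begin{thebibliography}{99}

\bibitem{BCR20}
F. Bassetti, R. Casarin, and L. Rossini, Hierarchical species sampling models, {\em Bayesian Anal.} 15 (2020), 809--838.

\bibitem{BF24}
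B. Bercu and S. Favaro, A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens-Pitman model, {\em Stochastic Process. Appl.} (2024), arXiv:2404.07694.

\bibitem{CLOP19}
F. Camerlenghi, A. Lijoi, P. Orbanz, and I. Pr\"unster, Distribution theory for hierarchical processes, {\em Ann. Statist.} 47 (2019), 67--92.

\bibitem{DF20}
E. Dolera and S. Favaro, A Berry-Esseen theorem for Pitman's $\alpha$-diversity, {\em Ann. Appl. Probab.} 30 (2020), 847--869, arXiv:1809.09276.

\bibitem{FFP25}
S. Favaro, S. Feng, and J. E. Paguyo, Asymptotic behavior of clusters in hierarchical species sampling models, arXiv:2501.09741 (2025).

\bibitem{FLMP09}
S. Favaro, A. Lijoi, R. H. Mena, and I. Pr\"unster, Bayesian non-parametric inference for species variety with a two-parameter Poisson-Dirichlet process prior, {\em J. R. Stat. Soc. Ser. B} 71 (2009), 993--1008.

\bibitem{FH98}
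S. Feng and F. M. Hoppe, Large deviation principles for some random combinatorial structures in population genetics and Brownian motion, {\em Ann. Appl. Probab.} 8 (1998), 975--994.

\bibitem{Hey77}
C. C. Heyde, On central limit and iterated logarithm supplements to the martingale convergence theorem, {\em J. Appl. Probab.} 14 (1977), 758--775.

\bibitem{JLP09}
L. F. James, A. Lijoi, and I. Pr\"unster, Posterior analysis for normalized random measures with independent increments, {\em Scand. J. Stat.} 36 (2009), 76--97.

\bibitem{KH73}
R. M. Korwar and M. Hollander, Contributions to the theory of Dirichlet processes, {\em Ann. Probab.} 1 (1973), 705--711.

\bibitem{Mor05}
T. F. M\'ori, The maximum degree of the Barab\'asi-Albert random tree, {\em Combin. Probab. Comput.} 14 (2005), 339--348.

\bibitem{Pit95}
J. Pitman, Exchangeable and partially exchangeable random partitions, {\em Probab. Theory Related Fields} 102 (1995), 145--158.

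\bibitem{Pit06}
J. Pitman, {\em Combinatorial Stochastic Processes}, Lecture Notes in Mathematics 1875, Springer, 2006.

\bibitem{PY97}
J. Pitman and M. Yor, The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator, {\em Ann. Probab.} 25 (1997), 855--900.

\bibitem{TJ10}
Y. W. Teh and M. I. Jordan, Hierarchical Bayesian nonparametric models with applications, in {\em Bayesian Nonparametrics}, Cambridge University Press, 2010, 158--207.

\bibitem{TJBB06}
Y. W. Teh, M. I. Jordan, M. J. Beal, and D. M. Blei, Hierarchical Dirichlet processes, {\em J. Amer. Statist. Assoc.} 101 (2006), 1566--1581.

\bibitem{Wan26}
Y. Wang, On central limit theorems for the Ewens-Pitman model, arXiv:2603.16431 (2026).

\bibitem{Yao26}
N. Yao, Moderate deviations for random-indexed cluster counts in hierarchical Pitman-Yor models, arXiv:2610.05328 (2026).

\end{thebibliography}

\end{document}
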